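# On the least bias of a band-limited bona fide density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the characteristic function of a univariate density vanishes outside a known interval $[-s_0,s_0]$, a kernel of infinite order with fixed cut-off frequency $M>s_0$ yields an unbiased, $\sqrt N$-consistent estimator. That estimator can be negative. This note asks how small the worst-case bias can be if the estimate must be a probability density with cut-off $M$. For every fixed $M>s_0$, the answer over all estimators lies between $cN^{-4/5}$ and $CN^{-4/5}\log^7N$, and the upper bound is attained with mean squared error $O(1/N)$. For $M=s_0$ the worst-case bias is at least $cN^{-3/4}$; no matching upper bound is proved in that case.

**Keywords.** Band-limited density, bias reduction, flat-top kernel, lower bound, nonnegative estimation, spectral factorization.

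## 1. Introduction.

Let $X_1,\dots,X_N$ be independent real observations with density $f$. Say that a function has *spectrum* in a set if it is a superposition, in the sense of distributions, of exponentials $e^{2\pi isx}$ with $s$ in that set. Write $\mathcal F_M$ for the class of continuous probability densities with spectrum in $[-M,M]$. It will be assumed that $f\in\mathcal F_{s_0}$, with $s_0$ known.

Politis and Romano (1992) study the kernel estimator $\hat f_h$ whose kernel has a trapezoidal Fourier transform, equal to one on $[-m,m]$ and zero outside $[-M,M]$, where $m=Mh/(h+1)$. By their Theorem 2, $\hat f_h$ is exactly unbiased if $m\ge s_0$. It also has integral one and spectrum in $[-M,M]$, so only its sign keeps it out of $\mathcal F_M$. They propose the positive part $\hat f_h^+$ as a remedy. At a zero $x$ of $f$, however, the central limit theorem gives
$$E\hat f_h^+(x)\sim\sigma(2\pi N)^{-1/2},\qquad \sigma^2=N\,Var(\hat f_h(x))>0,$$
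so the bias becomes as large as the standard error.

To see how much of the unbiasedness can be kept, define
$$b(\hat f)=\sup_{f\in\mathcal F_{s_0}}\sup_x|E_f\hat f(x)-f(x)|,\qquad B_N(M)=\inf b(\hat f),$$
the infimum being over all estimators with values in $\mathcal F_M$. It will be shown that, for fixed $M$ and large $N$,
$$cN^{-4/5}\le B_N(M)\le CN^{-4/5}\log^7N\quad\text{if }M>s_0,\qquad\text{while}\qquad B_N(s_0)\ge cN^{-3/4}.\tag{1}$$

Earlier work on this model concerns risk. The parametric rate is treated by Ibragimov and Has'minskii (1983), Devroye (1992), and Chacón, Montanero and Nogales (2007). Estimators that are themselves band-limited densities are obtained by maximum likelihood in Agarwal, Chen and Sarma (2015) and Agarwal and Agarwal (2026). The devices of Terrell and Scott (1980) and Glad, Hjort and Ushakov (2003) give nonnegativity but do not preserve the spectrum. A risk bound can give only $B_N(M)=O(N^{-1/2})$, and I know of no better earlier bound.

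In the other direction, a restriction on the range of an estimator is known to be capable of ruling out exact unbiasedness (cf. Hoeffding (1983), Jacob and Thiery (2015)), but those results give no rate for our problem. Nor can (1) follow from a bias-variance trade-off for unrestricted estimators (cf. Derumigny and Schmidt-Hieber (2023)), since $\hat f_h$ is unbiased.

Below, $N$ is large, and $c,C$ are positive constants not depending on $N$, $f$ or the data. We fix an even Schwartz kernel $\Lambda$ whose Fourier transform is real, compactly supported, and equal to one on $[-2,2]$. Three standard facts will be used; see Boas (1954) for the first two.

**(A)** (Paley–Wiener, Bernstein.) A bounded function $g$ has spectrum in $[a,b]$ if and only if it extends to an entire function with $g(x+iy)=O(e^{2\pi\max(-ay,-by)})$. In particular, removing or moving finitely many zeros preserves this property. If the spectrum is in $[-M,M]$, then $\|g'\|_\infty\le2\pi M\|g\|_\infty$, $\|g\|_\infty\le2M\|g\|_1$, and $|g(x+iy)|\le\|g\|_\infty e^{2\pi M|y|}$.

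**(B)** (Fejér–Riesz–Akhiezer.) A bounded $g\ge0$ with spectrum in $[-a,a]$ equals $|u|^2$, where $u$ has spectrum in $[0,a]$. If $g\ge1$, then by taking $u$ outer one can arrange that $1/u$ has spectrum in $[0,\infty)$.

**(C)** Let $P_n$ be the empirical measure of $n\geq 2$ independent observations from a continuous law $P$. With probability at least $1-n^{-2}$, every interval $I$ satisfies
$$|P_n(I)-P(I)|\le C\big(\sqrt{P(I)\log n/n}+\log n/n\big).$$
This follows from Bernstein's exponential inequality, applied to the intervals whose endpoints are $j/n$-quantiles.

## 2. A lower bound for smooth nonnegative estimators.

A nonnegative estimator with small bias must usually be close to zero at a zero of $f$. Near a zero of order four, the data cannot locate that zero to better than $N^{-1/5}$. The estimate must then be small at several nearby points, which distorts its fourth derivative.

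**Theorem 1** *Let $\hat f$ be any estimator whose values are nonnegative $C^4$ functions with $|\hat f^{(4)}|\le A$. Then $b(\hat f)\ge cN^{-4/5}$ for large $N$, where $c>0$ depends only on $A$ and $s_0$. In particular, $B_N(M)\ge cN^{-4/5}$ for each fixed $M\ge s_0$.*

**Proof.** Take an even Schwartz function $q\ge0$ with spectrum in $[-s_0,s_0]$, $q(0)>0$ and $\int x^4q=1$. Put
$$p_a(x)=x^4-4a^3x+3a^4=(x-a)^2(x^2+2ax+3a^2),\qquad f_a=\frac{qp_a}{1+3a^4\int q}.$$
Then $f_a\in\mathcal F_{s_0}$ and $f_a(a)=0$.

The quantity $(\sqrt{p_a}-x^2)^2$ is at most $7a^4$ for $|x|\le|a|$, and at most $49a^6/x^2$ otherwise. Hence $\int(\sqrt{f_a}-\sqrt{f_0})^2\le C|a|^5$ for $|a|\le1$. The laws of the sample under $f_a$ and $f_0$ are therefore within $C(N|a|^5)^{1/2}$ in total variation.

Write $b=b(\hat f)$ and consider the fourth difference
$$Dg=\delta^{-4}\{g(-2\delta)-4g(-\delta)+6g(0)-4g(\delta)+g(2\delta)\}.$$
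Since $Df_0\to24q(0)$ as $\delta\to0$, we have $E_{f_0}D\hat f\ge12q(0)-16b\delta^{-4}$ for small $\delta$. On the other hand, $D\hat f\le A$ and $\hat f\ge0$, so
$$D\hat f\le\sum_{a\in\{0,\pm2\delta\}}\min\{A,\,6\delta^{-4}\hat f(a)\}.$$
The term indexed by $a$ lies in $[0,A]$ and has mean at most $6b\delta^{-4}$ under $f_a$. Changing the measure to $f_0$ gives
$$34\,b\,\delta^{-4}\ge12q(0)-CA(N\delta^5)^{1/2}.$$
Take $\delta$ to be a small multiple of $N^{-1/5}$. The last assertion follows from (A). **QED.**

## 3. Construction of a nearly unbiased bona fide estimator.

Fix $M>s_0$ and put $\gamma=(M-s_0)/4$. Let $\chi\ge0$ be an even Schwartz function with spectrum in $[-\gamma,\gamma]$, $\chi(0)=1$ and $\chi(x)\le Ce^{-c\sqrt{|x|}}$. The normalized square of the Fourier transform of a standard bump function will do. Set
$$L=\log N,\quad \eta=(L^6/N)^{1/5},\quad \theta=L^{-5/2},\quad s_1=\eta s_0,\quad \omega=\eta\gamma .$$

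We work on the scale suggested by Theorem 1. To $g\in\mathcal F_{s_0}$ associate
$$G(t)=\eta^{-4}g(\eta t),\qquad W_G(t)=1+\int_{t-1}^{t+1}G,$$
and let $F$ correspond to $f$ in the same way. Split the sample into two halves. For $i=1,2$, let $\nu_i$ be $\eta^{-5}$ times the empirical measure of the points $X/\eta$ in the $i$th half, so that $E\nu_i(dt)=F(t)dt$.

The constants $C_0,C_1$ below are fixed in the proof. If a step cannot be carried out, the estimate is taken to be a fixed member of $\mathcal F_M$.

*Step 1: a pilot.* From a fixed $L^1$-dense sequence in $\mathcal F_{s_0}$, take the first $g$ such that
$$\Big|\nu_1(I)-\int_IG\Big|\le C_0\theta\sqrt{W_G(t)}\quad\text{for all $t$ and all intervals }I\subset[t-1,t+1].\tag{2}$$
From now on $W=W_G$.

*Step 2: a weighted kernel of infinite order.* Write $W=|u|^2$ as in (B), and put $\Phi(t)=e^{2\pi i(s_1+2\omega)t}\,\overline{u(t)}$. Then $\Phi$ has spectrum in $[2\omega,s_1+2\omega]$, and $1/\Phi$ has spectrum in $(-\infty,-s_1-2\omega]$. Define
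$$k(t,y)=\frac{\chi(\eta(t-y))}{\pi(t-y)}\,\mathrm{Im}\,\frac{\Phi(t)}{\Phi(y)},\qquad F_1(t)=\int k(t,y)\,\nu_2(dy).$$

Principal-value convolution with $\chi(\eta v)/(\pi v)$ multiplies frequencies $s\ge\omega$ by $-i$, and frequencies $s\le-\omega$ by $i$. Apply this to $F/\Phi$ and to $\Phi\zeta$, where $\zeta$ is any real Schwartz function with spectrum in $[-\omega,\omega]$. The result is
$$\int k(t,y)F(y)\,dy=F(t),\qquad\int k(t,y)\zeta(t)\,dt=\zeta(y).\tag{3}$$

*Step 3: correction at sharp minima.* By (B) and a shift of frequency, write $G=|V|^2$, where $V$ has spectrum in $[2\omega,s_1+2\omega]$. Call a complex zero $\mu+iy$ of $V$ a *node* if
$$W(\mu)\ge L^{1/2}\quad\text{and}\quad|y|\le W(\mu)^{-1/4}.$$
Since $W\to1$ at infinity, there are finitely many nodes $z_j=\mu_j+iy_j$, counted with multiplicity. Put
$$V_1(t)=V(t)\prod_j\frac{t-\mu_j}{t-z_j},\qquad\psi_j(t)=\chi(\eta(t-\mu_j))\,\mathrm{Re}\,\frac{V_1(t)}{V_1'(\mu_j)(t-\mu_j)},$$
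provided that no $V_1'(\mu_j)$ vanishes. Then $\psi_j$ equals one at $\mu_j$ and zero at the other $\mu_i$. Its spectrum lies in $\{\omega\le|s|\le s_1+3\omega\}$.

Let $U_j$ be the uniform density on $[-a_j,a_j]$, where $a_j=W(\mu_j)^{-1/2}$. Define
$$T_j=\int(U_j+\Lambda-U_j*\Lambda)(\mu_j-y)\,\nu_2(dy),\qquad F_2=F_1+\sum_j\{T_j-F_1(\mu_j)\}\psi_j .$$
Since $\Lambda*F=F$, each $T_j$ is unbiased for $F(\mu_j)$ given the first half of the sample. Thus, by (3),
$$\tilde f(x)=\eta^4F_2(x/\eta)$$
is conditionally unbiased for $f(x)$. It has spectrum in $[-M+\gamma,M-\gamma]$.

*Step 4: normalization.* Let $\bar\chi=\chi/\int\chi$. Let $\rho(v)$ be the average of $\bar\chi(v-X_i)$ over the second half of the sample; this is a probability density. The second identity in (3), together with the spectral gap of the $\psi_j$, gives $\bar\chi*\tilde f=\rho$. Put $\epsilon=C_1\eta^4$ and, provided $\tilde f\ge-\epsilon$ everywhere, define
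$$f^*=(\tilde f+\epsilon)\cdot\Big(\bar\chi*\frac{\rho}{\rho+\epsilon}\Big).\tag{4}$$
This function is nonnegative and has spectrum in $[-M,M]$. Its integral is $\int(\rho+\epsilon)\rho/(\rho+\epsilon)=1$. Hence $f^*\in\mathcal F_M$ for every sample.

**Theorem 2** *Let $M>s_0$ be fixed. For suitable $C_0,C_1$ and all large $N$,*
$$b(f^*)\le CN^{-4/5}\log^7N,\qquad\sup_{f\in\mathcal F_{s_0}}\sup_xE_f\{f^*(x)-f(x)\}^2\le C/N .$$

**Proof.** *(i) Local estimates.* For any $g\in\mathcal F_{s_0}$ we have $G\ge0$ and $|G^{(4)}|\le C$. The cubic Taylor polynomial of $G$ at $t$ thus has $L^1$ norm at most $CW_G(t)$ on $[t-1,t+1]$. Its coefficients are therefore $O(W_G(t))$, whence
$$G(t+v)+W_G(t+v)\le CW_G(t)(1+|v|)^4.\tag{5}$$
For $v\ge1$ and the appropriate sign,
$$0\le G(t\pm v)\le CW_G(t)v^2-|G'''(t)|v^3/6+Cv^4.$$
Taking $v=\sqrt{W_G(t)}$ gives
$$|G'''|\le C\sqrt{W_G}.\tag{6}$$

Suppose $H$ has spectrum in $[-1,1]$ and $|H|\le A\sqrt{W_G}$ on the line. Then $H=H*\Lambda$, and $\Lambda$ and its derivatives decay rapidly on horizontal strips. By (5),
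$$|H^{(l)}(z)|\le CA\sqrt{W_G(t)}\qquad\text{for $l\le2$, real $t$, and complex $z$ with }|z-t|\le1.\tag{7}$$

Finally, suppose a finite signed measure $\xi$ satisfies $|\xi(I)|\le A\sqrt{W_G(t)}$ for all $t$ and all intervals $I\subset[t-1,t+1]$. Integration by parts on unit intervals gives, for smooth $\kappa$,
$$\Big|\int\kappa\,d\xi\Big|\le CA\sum_{n\in\mathbb Z}\sqrt{W_G(n)}\,\sup_{[n,n+1]}(|\kappa|+|\kappa'|).\tag{8}$$

*(ii) The pilot and the weighted kernel.* Note that $\theta^2=L/(N\eta^5)$. By (C), there are events $\mathcal E_1,\mathcal E_2$, determined by the respective halves and of probability $1-O(N^{-2})$, on which every interval satisfies
$$\Big|\nu_i(I)-\int_IF\Big|\le C\theta\Big(\int_IF\Big)^{1/2}+C\theta^2.\tag{9}$$
Assume both events through part (v).

Choose $C_0$ so that $F$ satisfies (2) with constant $C_0/2$. Then a pilot exists. Taking $I=[t-1,t+1]$ gives $|\sqrt W-\sqrt{W_F}|\le C_0\theta$, so $W$ and $W_F$ agree within a factor of two. Applying (8) with $\kappa=\Lambda(t-\cdot)$ yields
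$$|G-F|\le C\theta\sqrt W.\tag{10}$$

Put $\Omega(v)=(1+|v|)^{-1}(1+\eta|v|)^{-2}$. Since $|\Phi|=\sqrt W$, inequality (7) gives
$$|k(t,y)|+|\partial_yk(t,y)|\le C\sqrt{W(t)/W(y)}\;\Omega(t-y).$$
For $|t-y|\le1$, this is seen by first replacing $\Phi(t)$ with $\Phi(t)-\Phi(y)$ in the definition of $k$, which leaves $k$ unchanged. As $\sum_n\Omega(t-n)\le CL$, equations (3), (8) and (9) give
$$|F_1-F|\le C\theta L\sqrt W.\tag{11}$$

*(iii) The nodes.* By (5), $|V|\le C\sqrt W$, so (7) applies to $V$. We claim that if $W(t)\ge L^{1/2}$ and $G(t)\le C\sqrt{W(t)}$, then
$$G''\ge cW(t)\ \text{ on }[t-1,t+1],\qquad|V'(t)|\ge c\sqrt{W(t)}.\tag{12}$$
Indeed, Taylor's formula gives $W(t)=2G(t)+G''(t)/3+O(1)$, and the first assertion follows from (6). The second follows from $G''=2|V'|^2+2\,\mathrm{Re}(\bar VV'')$, because $|V(t)V''(t)|\le CW(t)^{3/4}$.

Consider a node, and write $W_j=W(\mu_j)$ and $V(z)=(z-z_j)H_j(z)$. The value $H_j(z)$ is the average of $V'$ over the segment from $z_j$ to $z$. Hence $|H_j|+|H_j'|\le C\sqrt{W_j}$ on $|z-\mu_j|\le1$. Since $G(t)=\{(t-\mu_j)^2+y_j^2\}|H_j(t)|^2$ for real $t$,
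$$G\le C\sqrt{W_j}\ \text{ on }[\mu_j-a_j,\mu_j+a_j],\qquad|G'(\mu_j)|\le C\sqrt{W_j}.\tag{13}$$

Thus (12) holds at $\mu_j$. Also
$$|H_j(z)-V'(\mu_j)|\le C\sqrt{W_j}\,(|y_j|+|z-\mu_j|),\qquad |y_j|\le L^{-1/8}.$$
So $|H_j|\ge c\sqrt{W_j}$ on a disc of fixed radius about $\mu_j$. Consequently the nodes are simple zeros, and their real parts are separated by a positive constant. It follows that
$$|V_1'(\mu_j)|=|H_j(\mu_j)|\prod_{i\ne j}\Big(1+\frac{y_i^2}{(\mu_j-\mu_i)^2}\Big)^{-1/2}\ge c\sqrt{W_j},\tag{14}$$
and Step 3 can be carried out. On the real line $|V_1|\le|V|$. Using (7) for $V_1'$ near $\mu_j$, we obtain
$$|\psi_j(t)|\le C\sqrt{W(t)/W_j}\;\Omega(t-\mu_j),\qquad\sum_j\Omega(t-\mu_j)\le CL.\tag{15}$$

Since $U_j$ is even, the function $\Lambda-U_j*\Lambda$ and its derivative are bounded by $Ca_j^2(1+|v|)^{-6}$. Also $\nu_2([n,n+1])\le CW(n)$ by (9). By (5), this part of the kernel contributes at most $Ca_j^2W_j=C$ to $T_j$ in absolute value. The other part, $U_j$, is nonnegative. Therefore
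$$T_j\ge-C.\tag{16}$$

By (10) and (13), $F$ has integral $O(1)$ over $[\mu_j-a_j,\mu_j+a_j]$. Apply (9) to the part $U_j$ and (8) to the remainder to get $|T_j-F(\mu_j)|\le C\theta\sqrt{W_j}$. Together with (10), (11) and (15), this gives
$$|F_2-G|\le C\theta L^2\sqrt W=CL^{-1/2}\sqrt W.\tag{17}$$
By (7), the same bound holds for the first two derivatives of $F_2-G$.

*(iv) The function $F_2$ is bounded below.* Suppose $F_2(t)<-1$. By (17),
$$1+G(t)\le CL^{-1/2}\sqrt{W(t)}.$$
Hence $W(t)\ge cL$, and (12) applies at $t$. Put
$$r=2|V(t)/V'(t)|\le CL^{-1/4}W(t)^{-1/4}.$$
If $r>0$, then on the circle $|z-t|=r$,
$$|V(z)-V'(t)(z-t)|\le|V(t)|+Cr^2\sqrt{W(t)}<r|V'(t)|.$$
By Rouché's theorem $V$ has a zero within $r$ of $t$, and this is trivially true if $r=0$. By (5) and the bound on $r$, that zero is a node $z_j$.

Now $F_2(\mu_j)=T_j\ge-C$ by (16). From (12), (13) and (17) we have $|F_2'(\mu_j)|\le C\sqrt{W_j}$, and $F_2''\ge cW_j$ on $[\mu_j-1,\mu_j+1]$. With $v=\sqrt{W_j}\,|t-\mu_j|$, Taylor's formula gives
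$$F_2(t)\ge-C-Cv+cv^2.$$
The right side is bounded below by a constant. So $F_2\ge-C_1$ everywhere for a suitable $C_1\ge1$, and Step 4 can be carried out.

*(v) The normalization.* By (4),
$$0\le\tilde f(x)+\epsilon-f^*(x)=\int\{\tilde f(x)+\epsilon\}\,\bar\chi(x-v)\,\frac{\epsilon}{\rho(v)+\epsilon}\,dv.$$
The function $(\tilde f+\epsilon)\bar\chi(\cdot-v)$ is nonnegative, has spectrum in $[-M,M]$, and has integral $\rho(v)+\epsilon$. By (A), the integrand is at most $2M\epsilon$. It is also at most $C\bar\chi(x-v)$, since $|\tilde f|\le C$ by (17). Splitting the integral where $|x-v|$ equals a large multiple of $L^2$ gives
$$\|f^*-\tilde f\|_\infty\le C\eta^4L^2\le CN^{-4/5}L^7.\tag{18}$$

*(vi) Bias and mean squared error.* The bounds on $k$ and $\psi_j$ require only $\mathcal E_1$. Moreover $W\le C\eta^{-4}$, and $\nu_2$ has mass $\eta^{-5}$. Hence on $\mathcal E_1$, whatever the second half of the sample, $|F_1|+|T_j|\le C\eta^{-7}$ and $|\tilde f|\le CL\eta^{-5}\le CN$. Also $|f^*-f|\le2M$ always.

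The exceptional events thus contribute $O(1/N)$ to the bias. The first assertion follows from (18) and the conditional unbiasedness of $\tilde f$.

For the second assertion, (A) gives $|\Phi|+|V_1|\le C\eta^{-2}$ and $|\Phi'|+|V_1'|\le C\eta^{-1}$. On $\mathcal E_1$ we have $F\le CW$, so the conditional variance of $\eta^4F_1(t)$ is at most
$$\frac{C\eta^3}{N}\int k(t,y)^2F(y)\,dy\le\frac{C\eta^3}{N}\int\frac{|\Phi(t)-\Phi(y)|^2}{(t-y)^2}\,dy\le\frac CN .$$

An interval of length $1/\eta$ contains at most $CL$ of the $\mu_j$. This follows from Jensen's formula: the nodes are zeros of $G$, we have $G\ge1$ somewhere within distance one of each $\mu_j$, and $|G(z)|\le C\eta^{-4}$ for $|\mathrm{Im}\,z|\le6/\eta$. Using (14), on $\mathcal E_1\cap\mathcal E_2$ we get
$$\eta^4|F_2(t)-F_1(t)|\le C\eta^4\theta L\,\|V_1'\|_\infty\sum_j\chi(\eta(t-\mu_j))\le C\eta^3=o(N^{-1/2}).$$
With (18), it follows that $f^*(x)=\eta^4F_1(x/\eta)+o(N^{-1/2})$, uniformly, outside an event of probability $O(N^{-2})$. This gives the second assertion. **QED.**

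**Remark 1.** If $W$ is constant and $\chi$ is replaced by a sinc function, $k$ is a trapezoidal kernel. The weight makes the noise small wherever $f$ is small, without loss of unbiasedness or of the band limit. Patschkowski and Rohde (2016) exploit low density regions by varying the bandwidth instead.

**Remark 2.** Several ingredients are classical. Without the factor $\chi$, the function $k(t,y)W(y)$ is the reproducing kernel of a space of de Branges (1968). The dichotomy in parts (iii) and (iv), between places where a nonnegative $C^4$ function is negligible and places where it has a nondegenerate minimum, goes back to Fefferman and Phong (1978). Formula (4) is one step of the Richardson–Lucy iteration (cf. Lucy (1974)).

## 4. The cut-off of the Dirichlet kernel.

As $h\to\infty$ with $m=s_0$, the trapezoidal kernel becomes the Dirichlet kernel with $M=s_0$, and the signed estimator remains unbiased. For bona fide estimators, however, the assumption $M>s_0$ in Theorem 2 cannot be dropped. When $M=s_0$, the constraint of unit mass forces the biases at many zeros of $f$ to add up at a single point.

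**Theorem 3** *For large $N$, $B_N(s_0)\ge cN^{-3/4}$.*

**Proof.** By scaling, take $s_0=1$. Let $\hat f$ have values in $\mathcal F_1$, and put $b=b(\hat f)$. We may assume $b\le N^{-3/4}$. By (B) and the sampling theorem,
$$\sum_{n\in\mathbb Z}g(n)=1\qquad\text{for every }g\in\mathcal F_1.\tag{19}$$

Let $S(x)=\sin(\pi x)/(\pi x)$, $\alpha=N^{-1/2}$, $R=\lfloor N^{1/4}\rfloor$ and $J=\{R+1,\dots,2R\}$. For $t\in[-2,2]^J$ put
$$u_t=S+\alpha\sum_{n\in J}t_nS(\cdot-n),\qquad f_t=\frac{u_t^2}{1+\alpha^2\sum t_n^2}\in\mathcal F_1 .$$
For $n\in J$ we have $u_t(n)=\alpha t_n$. On $|x-n|\le1/4$,
$$u_t'(x)=\cos(\pi x)/x+O(R^{-2}\log R),$$
so $|u_t'|\asymp1/R$ there. Thus $u_t$ has a unique zero $x_n(t)$ in this interval, and $|x_n(t)-n|\asymp|t_n|/R$.

Let $\beta=E_t\hat f-f_t$. By (19), $\sum_{n\in\mathbb Z}\beta(n)=0$. Also $\beta(n)\ge0$ for $n\notin J\cup\{0\}$, because $f_t$ vanishes at those integers. Hence $\sum_{n\in J}\beta(n)\le b$. Since $|\beta'|\le2\pi b$ by (A),
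$$\sum_{n\in J}E_t\hat f(x_n(t))=\sum_{n\in J}\beta(x_n(t))\le Cb.\tag{20}$$

Now let the $t_n$ be independent, each equal to zero with probability $1/2$ and otherwise uniform on $\{1\le|\tau|\le2\}$. We show that each term on the left of (20) has average at least $cR^{-4}$. This gives $b\ge cR^{-3}$, as required.

Fix $n$ and all the other coordinates. Write $u$, $f$, $E_0$, $P_0$ for the objects with $t_n=0$, and $x(\tau)$ for the zero near $n$ when $t_n=\tau$. Put $r(x)=\alpha S(x-n)/u(x)$ and $Y_i=\min\{r(X_i)^2,1\}$. The likelihood ratio of $t_n=\tau$ to $t_n=0$ satisfies
$$\ell(\tau)\ge e^{-4}\prod_i\{1+\tau r(X_i)\}^2.$$
For every real $r$,
$$\int_1^2\log|1-\tau^2r^2|\,d\tau\ge-C\min(r^2,1).$$
For $|r|\le1/4$ this is immediate, and otherwise it follows from $|1-\tau^2r^2|\ge\big|\tau-1/|r|\big|/4$. By Jensen's inequality, the average $\bar\ell$ of $\ell(\tau)$ over $1\le|\tau|\le2$ is at least $\exp(-4-C\sum Y_i)$.

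Next, $NE_0Y_1\le1$ and
$$NE_0Y_1^2\le\int S(x-n)^2\min\{r(x)^2,1\}\,dx\le CN^{-1/8}.$$
To verify the last bound, write
$$u(x)=\frac{\sin\pi x}{\pi}\Big\{\frac1x+\alpha\sum_{j\in J\setminus\{n\}}\frac{(-1)^jt_j}{x-j}\Big\}.$$
Suppose $|x-n|\le R/2$ and $x$ is at least $N^{-1/8}$ from every integer. The second term in braces is then $O(N^{-3/8})=o(1/R)$, so $|r(x)|\le C\alpha RN^{1/8}\le CN^{-1/8}$. The remaining $x$ carry mass $O(N^{-1/8})$ under $S(x-n)^2dx$.

Use $e^{\lambda Y}\le1+\lambda Y+e^\lambda Y^2$, valid for $0\le Y\le1$, with $\lambda=\frac18\log N$. It gives $P_0(\sum Y_i>9)\le C/N$. Thus $\bar\ell\ge c$ on an event $\mathcal A$ with $P_0(\mathcal A^c)\le C/N$.

Let $Z=\sup_{|x-n|\le1}|\hat f'''(x)|$ and $Q=\hat f''(n)-CZ/R$, with $C$ large. For $1\le|\tau|\le2$, nonnegativity and Taylor's formula give
$$\hat f(n)+\hat f(x(\tau))\ge\Big\{\hat f(n)+\hat f(x(\tau))-2\hat f\Big(\frac{n+x(\tau)}2\Big)\Big\}^+\ge cR^{-2}Q^+ .$$
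Hence the average of $E_t\hat f(x_n(t))$ over $t_n$ is at least
$$\tfrac12E_0\Big\{\hat f(n)+\bar\ell\min_{1\le|\tau|\le2}\hat f(x(\tau))\Big\}\ge cR^{-2}E_0(Q^+1_{\mathcal A})\ge cR^{-2}(E_0Q-C/N),$$
where we used $Q\le C$, a consequence of (A).

It remains to bound $E_0Q$. By (A),
$$E_0\hat f''(n)\ge f''(n)-Cb\ge cR^{-2}.$$
Since $\hat f=\hat f*\Lambda$, $\hat f\geq0$ and $f\le2S^2+C\alpha^2\log^2R$,
$$E_0Z\le C\int(1+|y-n|)^{-4}\{f(y)+b\}\,dy\le CR^{-2}.$$
Thus $E_0Q\ge cR^{-2}$, and the average is at least $cR^{-4}$. **QED.**

## 5. Concluding remarks.

A bias below the standard error matters when estimates are pooled. Suppose the same estimator is applied to $K$ independent samples of size $N$, and the results are averaged. With $\hat f_h^+$, the mean squared error is uniformly $O(1/(KN))$ only if $K$ is bounded. With $f^*$ it has this order for all $K\le N^{3/5}/\log^{14}N$. By Theorem 1, no estimator with values in $\mathcal F_M$ achieves it if $K/N^{3/5}\to\infty$. When $M=s_0$, Theorem 3 rules it out as soon as $K/N^{1/2}\to\infty$.

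The estimator $f^*$ is meant to establish the exponent, and no claim is made about its ease of computation. The logarithmic factor in Theorem 2 has not been optimized, and I do not know whether it can be removed. Whether $3/4$ is the exact exponent for $M=s_0$ is also left open.
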